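\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\Poi}{\mathrm{Poisson}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Single-Threshold Competition Complexity\\
in Multiple-Selection I.I.D.\ Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-threshold algorithm sees $m\ge k$ independent values from a known
continuous distribution on $[0,\infty)$ and keeps the first $k$ that reach its
threshold. It competes with a prophet who keeps the best $k$ of $n\ge k$ such
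values. Cruz-Ossa, Perez-Salazar and Verdugo proved that the worst-case ratio of
the best threshold is exactly $\EE[\min\{k,\Bin(m,k/n)\}]/k$, and deduced the
$(1-\varepsilon)$-competition complexity of these algorithms. Their proof
combines infinite-dimensional linear programming with a delicate analysis of
incomplete beta integrals. We give a short, self-contained proof for all
$m,n\ge k$ that needs neither. Tightness comes from one observation: an extra
value above the threshold cannot block any other value if capacity is left over,
and cannot add a selection if capacity was already exhausted.
\end{abstract}

\section{Introduction}

Since the work of Bulow and Klemperer~\cite{BK}, a standard way to evaluate a
simple mechanism has been to count the extra buyers it needs to catch up with a
stronger benchmark. This quantity is called its competition complexity. For a
seller with $k$ identical units and one fixed price, the welfare version of the
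question is a prophet inequality. How many independent and identically
distributed (i.i.d.) values must a single-threshold algorithm see to collect a
$1-\varepsilon$ fraction of the expected sum of the best $k$ among $n$ values?

Cruz-Ossa, Perez-Salazar and Verdugo~\cite{CPV} answered this question by
computing the exact worst-case ratio for every number $m$ of observations. That
their ratio can be achieved follows from a standard argument: use the threshold
that each value reaches with probability $k/n$. The difficulty is tightness,
which requires a distribution on which \emph{every} threshold does essentially
no better. In~\cite{CPV} this is the feasibility of a solution to an
infinite-dimensional linear program, and verifying it takes several pages.

\paragraph{Our contribution.}
We give a simpler proof of the formula of~\cite{CPV}, for continuous
distributions and all $m,n\ge k\ge1$ (Theorem~\ref{thm:ratio}). We regard the
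algorithm's reward on the hard instance as a function of the \emph{set} of values
that reach the threshold. The signs of the increments of this set function are
evident, and they alone show that the expected reward is unimodal in the
threshold. No binomial probability has to be evaluated or estimated. For
completeness, we also derive the characterization of the competition complexity
and the bounds on it (Theorems~\ref{thm:beta} and~\ref{thm:bounds}). All three
theorems are due to~\cite{CPV}; our contribution is the proof.

\subsection{Problem Formulation}

We keep the notation of~\cite{CPV}. Fix integers $m,n\ge k\ge1$, write
$[j]=\{1,\dots,j\}$, and let $\calF$ be the set of continuous distributions on
$[0,\infty)$ with finite mean.\footnote{If the mean is infinite, then both the
prophet and the best threshold have infinite value, and~\cite{CPV} takes the
ratio to be one. The value in Theorem~\ref{thm:ratio} is at most one, so
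including these distributions changes nothing.}
Let $X_1,X_2,\dots$ be independent with distribution $F\in\calF$. The prophet's
value $\OPT_{n,k}(F)$ is the expected sum of the $k$ largest of $X_1,\dots,X_n$.
The algorithm with quantile $q\in[0,1]$ uses a threshold $T\in[0,\infty]$ with
$F(T)=1-q$. It reads $X_1,\dots,X_m$ in order and selects each value that is at
least $T$, until it holds $k$ of them. Its expected reward is $\ALG_{m,k}(F,q)$.
The \emph{$(m,n,k)$-competitive ratio} is
\[
\gamma_{m,n,k}=\inf_{F\in\calF}\ \sup_{q\in[0,1]}
\frac{\ALG_{m,k}(F,q)}{\OPT_{n,k}(F)}.
\]
For $\varepsilon\in(0,1)$, put
$\beta_{k,n}(\varepsilon)=\inf\{m/n: m\ge k,\ \gamma_{m,n,k}\ge1-\varepsilon\}$.
The \emph{$(1-\varepsilon,k)$-competition complexity} is
$\beta_k(\varepsilon)=\limsup_{n\to\infty}\beta_{k,n}(\varepsilon)$.%
\footnote{We follow the version of~\cite{CPV} that defines $\beta_k$ by a limit
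superior. Another version uses the supremum over $n$. Theorem~\ref{thm:ratio} is
the same in both.}

\subsection{Technical Overview of Our Results}

Section~\ref{sec:formulation} describes the algorithm by two counts: the expected
number $Q(q)$ of values it selects, and the expected number $N(q)$ of values that
arrive while it still has room. The hard instance is a constant $b$ plus a rare,
very large bonus of mean $a$. The prophet collects about $an+bk$, whereas the
algorithm collects at most $aN(q)+bQ(q)$. To prove tightness, it is enough to
choose $a$ and $b$ so that the last expression is largest at $p=k/n$.

The choice $a=Q'(p)$, $b=-N'(p)$ makes $p$ a stationary point, and the real task
is to show that it is a global maximum. For this, \cite[Section~3.1]{CPV}
separates the cases $m=k$, $m=k+1$ and $m\ge k+2$. In the last case it
differentiates a ratio of incomplete beta integrals, studies the critical points
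of the numerator, and bounds a series obtained by repeated integration by parts.
In Section~\ref{sec:ratio} we instead apply the product rule once. After a common
positive factor is removed, every term of the derivative is non-increasing in
$q$, and the claim follows.

We realize the bonus by an explicit Pareto variable, so the hard instance is
already continuous. The linear program, its dual, the generalized functions and
the smoothing step of~\cite{CPV} are then unnecessary, as is an exact formula for
the prophet's value. Section~\ref{sec:cc} adds only the Poisson limit theorem and
a Chernoff bound.

\subsection{Related Work}

Brustle, Correa, D\"utting and Verdugo~\cite{BCDV} introduced competition
complexity to prophet inequalities in the single-selection i.i.d.\ model; see
also~\cite{BCDEFV} for non-identical distributions. The multiple-selection
problem treated here comes from~\cite{CPV}.

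The case $m=n$ has a longer history. The guarantee of the quantile $k/n$ follows
from the ex-ante relaxation and is essentially folklore; see~\cite{Yan,JMZ}. We
use that argument unchanged. D\"utting, Fischer and Klimm~\cite{DFK} proved
tightness in a revenue version of the problem, using Berge's maximum theorem to
choose the instance. Arnosti and Ma~\cite{AM} proved tightness as $n\to\infty$,
with a two-point instance whose weights are given by Poisson tails. Jiang, Ma and
Zhang~\cite{JMZ} obtained it for each finite $n$ through linear programming
duality.

The shape of our hard instance, a constant plus a rare large value, is that
of~\cite{DFK,AM,CPV}, and our weights $a,b$ agree up to scale with those
of~\cite{CPV}. The plan of making $k/n$ stationary and then showing that the
derivative changes sign at most once is also taken from~\cite{CPV}; the analogous
maximization in the Poisson limit goes back to~\cite{AM}. The pair $(Q,N)$
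appears in~\cite[Section~4.2]{JMZ}, where a sequence of stochastic comparisons
shows, in effect, that $N$ is a concave function of $Q$. Our Lemma~\ref{lem:max}
is the supporting-line form of that fact, and it plays the role
of~\cite[Lemma~1]{CPV}. We prove it from scratch.

The two devices in that proof are classical. The form of the product rule that we
use is the Margulis--Russo formula~\cite{Margulis,Russo}. Dividing by a middle
monomial is the simplest case of Descartes' rule of signs, or of the
variation-diminishing property of Bernstein polynomials~\cite{Karlin}; other
shape-preserving properties of these polynomials are used in~\cite{DFK}. To our
knowledge, the new step is to apply them to the set function behind $aN+bQ$,
before any expectation is computed.

\section{A Counting Formulation}\label{sec:formulation}

Given $F\in\calF$, let $r(u)=\min\{x\ge0:F(x)\ge1-u\}$ for $u\in(0,1]$. This
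function is decreasing, and we may take $X_i=r(U_i)$, where the $U_i$ are
independent and uniform on $(0,1)$. Almost surely, the values that reach the
threshold of quantile $q$ are those indexed by
\[
S_q=\{i\in[m]:U_i\le q\}.
\]
For $S\subseteq[m]$, define
\[
\sigma(S)=\min\{k,|S|\}
\qquad\text{and}\qquad
\nu(S)=\bigl|\{i\in[m]:|S\cap[i-1]|<k\}\bigr|.
\]
Thus $\sigma(S_q)$ counts the selected values, and $\nu(S_q)$ counts the values
that arrive while the algorithm still has room. Their expectations are the
polynomials
\[
Q(q)=\EE[\sigma(S_q)]=\EE[\min\{k,\Bin(m,q)\}]
\qquad\text{and}\qquad
N(q)=\EE[\nu(S_q)].
\]
The next proposition collects the standard facts that we need.

\begin{proposition}\label{prop:basic}
For every $F\in\calF$ and $q\in[0,1]$:
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\ALG_{m,k}(F,q)=N(q)\int_0^q r(u)\,du$, and $Q(q)=qN(q)$.\label{it:alg}
\item $\OPT_{n,k}(F)\le n\int_0^{k/n}r(u)\,du$.\label{it:opt}
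\end{enumerate}
\end{proposition}

\begin{proof}
Whether there is room when $X_i$ arrives depends only on $U_1,\dots,U_{i-1}$.
Given that there is room, $X_i$ is therefore selected with probability $q$ and
contributes $\int_0^q r(u)\,du$ in expectation. Summing over $i$
gives~\ref{it:alg}.

For~\ref{it:opt}, let $T=r(k/n)$. Any $k$ of the $n$ values sum to at most
$kT+\sum_{i=1}^n(X_i-T)_+$, and the expectation of this bound is
$kT+n\int_0^{k/n}(r(u)-T)\,du=n\int_0^{k/n}r(u)\,du$.
\end{proof}

\section{Computing the Competitive Ratio via Unimodality}\label{sec:ratio}

We can now state the main theorem.

\begin{theorem}[\cite{CPV}]\label{thm:ratio}
For all integers $m,n\ge k\ge1$,
\[
\gamma_{m,n,k}=\frac{Q(k/n)}{k}=\frac{\EE[\min\{k,\Bin(m,k/n)\}]}{k}.
\]
\end{theorem}

The hard instance is built from the following lemma, which we prove in
Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:max}
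Let $m\ge k\ge1$ and $p\in(0,1)$. There are $a>0$ and $b\ge0$ such that
\[
(a+bq)N(q)\le(a+bp)N(p)\qquad\text{for all }q\in[0,1].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $p=k/n$. By Proposition~\ref{prop:basic}, every $F\in\calF$ satisfies
\[
\frac{\ALG_{m,k}(F,p)}{\OPT_{n,k}(F)}\ge\frac{N(p)}{n}=\frac{Q(p)}{k}.
\]
It remains to prove the upper bound. If $n=k$, then $Q(p)/k=1$. On the uniform
distribution over $[1,1+\delta]$, every threshold has ratio at most $1+\delta$,
so letting $\delta\downarrow0$ settles this case.

Suppose that $n>k$, and take $a,b$ from Lemma~\ref{lem:max}. For $0<\delta<1/n$,
let $F_\delta$ be the distribution with
\[
r(u)=b+a\delta u^{\delta-1},\qquad 0<u<1.
\]
This function is positive, strictly decreasing and integrable, so
$F_\delta\in\calF$. For every $q\in[0,1]$,
Proposition~\ref{prop:basic}\ref{it:alg} and Lemma~\ref{lem:max} give
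\[
\ALG_{m,k}(F_\delta,q)=(aq^\delta+bq)N(q)\le(a+bq)N(q)\le(a+bp)N(p).
\]
Each of the prophet's $k$ values is at least $b$, and the largest one is
$r(\min_{i\le n}U_i)$. The minimum has density $n(1-u)^{n-1}\ge n(1-nu)$, so
\[
\OPT_{n,k}(F_\delta)\ge bk+an\int_0^1(1-nu)\,\delta u^{\delta-1}\,du
\ge bk+an(1-n\delta)\ge(1-n\delta)\,n\,(a+bp).
\]
Dividing and letting $\delta\downarrow0$ yields
$\gamma_{m,n,k}\le N(p)/n=Q(p)/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}\label{sec:lemma}

For a function $f$ on subsets of $[m]$, write
$\Delta_if(S)=f(S\cup\{i\})-f(S)$. Apply the product rule to
$\EE[f(S_q)]=\sum_S f(S)\prod_{i\in S}q\prod_{i\notin S}(1-q)$. When
differentiating the $i$th factor, pair each set $S\not\ni i$ with $S\cup\{i\}$.
This gives
\begin{equation}\label{eq:product}
\frac{d}{dq}\,\EE[f(S_q)]
=\sum_{S\subseteq[m]}\ \sum_{i\in[m]\setminus S}
\Delta_if(S)\,q^{|S|}(1-q)^{m-1-|S|}.
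\end{equation}
Set $a=Q'(p)$ and $b=-N'(p)$. Since $\Delta_i\sigma\ge0$,
$\Delta_i\sigma(\varnothing)=1$ and $\Delta_i\nu\le0$,
formula~\eqref{eq:product} shows that $a>0$ and $b\ge0$. The function to be
maximized is
\[
\phi(q)=(a+bq)N(q)=aN(q)+bQ(q),
\]
and $\phi'(p)=-ab+ba=0$. Now take $f=a\nu+b\sigma$ in~\eqref{eq:product}. For
$0<q<1$ we obtain
\begin{equation}\label{eq:key}
\frac{\phi'(q)}{q^{k-1}(1-q)^{m-k}}
=\sum_{S\subseteq[m]}\ \sum_{i\in[m]\setminus S}
\Delta_if(S)\left(\frac{q}{1-q}\right)^{|S|-(k-1)}.
\end{equation}
Every term on the right is non-increasing in $q$:
\begin{itemize}
\item If $|S|<k-1$, then $\nu(S\cup\{i\})=\nu(S)=m$. Hence $\Delta_if(S)=b\ge0$,
and the exponent is negative.
\item If $|S|=k-1$, then the term is constant.
\item If $|S|>k-1$, then $\sigma(S\cup\{i\})=\sigma(S)=k$. Hence
$\Delta_if(S)=a\,\Delta_i\nu(S)\le0$, and the exponent is positive.
\end{itemize}
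So~\eqref{eq:key} is non-increasing in $q$ and vanishes at $p$. It follows that
$\phi'\ge0$ on $(0,p)$ and $\phi'\le0$ on $(p,1)$. Therefore $p$ maximizes the
polynomial $\phi$ on $[0,1]$.\qed

\section{Competition Complexity Characterization and Bounds}\label{sec:cc}

As in~\cite{CPV}, the competition complexity is obtained from
Theorem~\ref{thm:ratio} by passing to the Poisson limit. No rate of convergence
is needed.

\begin{theorem}[\cite{CPV}]\label{thm:beta}
Let $k\ge1$ and $\varepsilon\in(0,1)$. Then $\beta_{k,n}(\varepsilon)$ converges
as $n\to\infty$, and its limit $\beta_k(\varepsilon)$ is the unique $\beta>0$
such that
\[
\EE[\min\{k,\Poi(\beta k)\}]=(1-\varepsilon)k.
\]
\end{theorem}

\begin{proof}
The function $G(c)=\EE[\min\{k,\Poi(ck)\}]/k$ is continuous and strictly
increasing on $[0,\infty)$, with $G(0)=0$ and limit $1$. Thus
$G(\beta)=1-\varepsilon$ has a unique solution $\beta>0$. By
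Theorem~\ref{thm:ratio}, $\gamma_{m,n,k}$ is non-decreasing in $m$. Moreover,
$\gamma_{\lceil cn\rceil,n,k}\to G(c)$ for each $c>0$, because
$\Bin(\lceil cn\rceil,k/n)$ converges in distribution to $\Poi(ck)$ and
$\min\{k,\cdot\}$ is bounded on $[0,\infty)$. Hence, whenever $0<c<\beta<c'$, all
large $n$ satisfy
\[
\lceil cn\rceil<n\,\beta_{k,n}(\varepsilon)\le\lceil c'n\rceil.
\]
Divide by $n$, let $n\to\infty$, and then let $c$ and $c'$ tend to $\beta$.
\end{proof}

For the explicit bounds we follow the Chernoff argument of~\cite{CPV}, but we
bound the exponent by a quadratic before optimizing it.

\begin{theorem}[\cite{CPV}]\label{thm:bounds}
Let $\varepsilon\in(0,1)$ and $L=\ln(1/\varepsilon)$. Then
$\beta_1(\varepsilon)=L$, and for $k>1$,
\[
\frac{L}{k}\le\beta_k(\varepsilon)\le\frac{k-1+L+\sqrt{L^2+2(k-1)L}}{k}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=k\beta_k(\varepsilon)$ and $W\sim\Poi(\lambda)$.
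Theorem~\ref{thm:beta} says that $\varepsilon=\EE[(k-W)_+]/k$, so
\[
e^{-\lambda}=\PP[W=0]\le\varepsilon\le\PP[W\le k-1].
\]
This gives $\lambda\ge L$, with equality when $k=1$. For the upper bound we may
assume that $x=\lambda-(k-1)$ is positive. Put $t=x/\lambda$. Markov's inequality
for $e^{-tW}$ and the bound $e^{-t}\le1-t+t^2/2$ give
\[
\varepsilon\le\exp\bigl(t(k-1)+\lambda(e^{-t}-1)\bigr)
\le\exp\bigl(-tx+\lambda t^2/2\bigr)=\exp\bigl(-x^2/(2\lambda)\bigr).
\]
Hence $x^2\le2L(x+k-1)$, and so $x\le L+\sqrt{L^2+2(k-1)L}$. Since
$\beta_k(\varepsilon)=(k-1+x)/k$, this is the stated bound.
\end{proof}

\section{Final Remarks}

The proof of Lemma~\ref{lem:max} never uses the sizes of the increments of $f$.
It uses only that they are nonnegative below one level of the Boolean cube and
nonpositive above it, and this is why one argument covers every $m\ge k$. It does
rely on all values reaching the threshold with a common probability $q$. We
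therefore make no claim about multi-threshold algorithms or non-identical
distributions, the two directions raised at the end of~\cite{CPV}.

\end{document}
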